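# Consistent Bayesian Network Scores for Relational Templates with Unknown Aggregate Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed relational model is a template that generates each ground atom from aggregates of its parents. The consistency theory of relational Bayesian network (BN) scores concerns limiting database frequencies, from which aggregate edges can vanish. We show when a single database determines the template itself, including its edge directions.

We consider discrete attributes and binary relationships between distinct populations of comparable size $n$, with at most one relationship per pair and with conditional probabilities bounded away from zero. Aggregates are arbitrary functions of counts, and a relationship combines the aggregates of its two arguments smoothly. The attributes within each population have a known order. Our main theorem says that two such models that explain the same database must agree on the conditional probabilities of its atoms, up to total squared error $O(\sqrt{n\log n})$, whatever their graphs and aggregates.

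Hence a penalized likelihood score over any regularly parametrized family containing the true model recovers the exact graph, provided that omitting an edge costs more than this error. The threshold is optimal up to a factor $\sqrt{\log n}$, and the attribute order cannot be dropped. For networks of Boolean relationships with smooth mean aggregation and non-vanishing derivatives, the graph is recovered with no parametric assumption, even though the limiting frequencies are independent.

## 1 Introduction

A relational BN has two readings. As a *frequency model*, it describes the values seen at a randomly selected tuple of individuals. As a *template*, it describes how the whole database was generated [Friedman *et al.*, 1999; Jaeger, 1997]. Instance-level prediction and causal interpretation rely on the template. Schulte and Gholami [2017] adapted the consistency analysis of Chickering and Meek [2002] to the frequency reading, and named aggregate functions and combining rules as future work.

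The two readings differ on edges that add a population variable. Suppose that the atoms $Likes(User, Movie)$ are fair coin flips, and that $Happy(User)$ is a noisy report of whether the user likes most movies. In the template, $Happy$ depends strongly on $Likes$. A single movie, however, says almost nothing about the majority. The two terms are independent in the limiting frequencies, so the optimal frequency model has no edge.

Learning the template faces three obstacles. There is only one database, and its atoms are dependent. The aggregate function is unknown and may be discontinuous. Finally, the direction of an edge is unknown, and for i.i.d. data it often cannot be determined at all. We show that relational structure removes the last obstacle, and that the first two can be overcome at an almost optimal rate. We know of no earlier guarantee of this kind for discrete templates with unknown aggregates.

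**Contributions.** The following results hold for the class of templates defined in Section 3.

1. An identifiability inequality: models that explain the same database have nearly the same conditional probabilities, even if their edges point in opposite directions (Theorem 1).
2. A score that recovers the exact graph from one database when the rules are unknown but range over a class of limited complexity (Theorem 2). A quantitative form of minimality replaces faithfulness. We verify it for smooth mean aggregation (Corollary 1).
3. Lower bounds showing that the required edge strength is almost optimal, and that the order of attributes within a population cannot be dispensed with (Theorem 3).

**Paper Organization.** After discussing related work, we define templates and the score. We then state the theorems and explain the idea behind them. The appendices contain the proofs.

## 2 Related Work

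**Relational Consistency.** Xiang and Neville [2011] study parameter learning from one network under weak dependence. One-sample estimation has also been analyzed for Ising models [Dagan *et al.*, 2021] and for cubic interactions [Mukherjee *et al.*, 2026]. These models are undirected, so orientation does not arise. Weitkämper [2022] determines the limiting query probabilities of directed templates that depend continuously on proportions. The edges in Corollary 1 act only through fluctuations that such limits discard.

**Relational Causal Discovery.** Maier *et al.* [2013] observed that a one-to-many dependence can be oriented by examining two atoms of the same functor. Their algorithm is sound and complete given faithfulness and a conditional independence oracle. Lee and Honavar [2016] characterize Markov equivalence for relational causal models, and Arbour *et al.* [2016] use a related asymmetry in networks. Guo *et al.* [2023] identify directions from many exchangeable environments. We work with one finite database and no oracle.

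**Identifiability from Noise Levels.** For i.i.d. data, a graph is identifiable under equal error variances [Peters and Bühlmann, 2014; Chen *et al.*, 2019], under conditions on conditional entropies [Gao and Aragam, 2021], or under a known relation between mean and variance [Park and Raskutti, 2018]. Our proof owes its central idea to this work. In our setting the noise level need not be assumed, because a relationship table reveals it. We also use count-preserving switches [Diaconis and Sturmfels, 1998] and the coding argument of Barron and Cover [1991].

## 3 Background and Notation

**Relational Data.** A schema lists finitely many populations and functors. An **attribute** $f(A)$ has one argument. A **relationship** $R(A,B)$ has two arguments, from different populations. Each pair of populations has at most one relationship; several columns of a relationship table can be merged into one functor. Functor $X$ takes values in $\{0,\dots,d_X\}$. The population sizes satisfy $n\le N_A\le Kn$. A **database** $\mathcal D$ assigns a value to every ground atom.

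A functor is **at** $A$ if $A$ is one of its arguments. For such a functor $X$, the **summary** $Z_X(a)$ of an individual $a\in A$ is

- the value $X(a)$, if $X$ is an attribute;
- the count vector $(\#\{b: X(a,b)=x\})_{x=1,\dots,d_X}$, if $X$ is a relationship.

The **profile** $Z(a)$ lists the summaries of all functors at $A$.

**Templates.** A **model** $P$ consists of a directed acyclic graph $G$ on the functors and a rule for each functor. Edges join only functors that share a population. The rule gives each atom $e$ of $X$ a distribution $q^P_X(e)$, under which every value has probability at least $\epsilon$. We identify this distribution with the vector of probabilities of $1,\dots,d_X$.

- For an attribute $f(A)$, the vector $q^P_f(a)$ is an arbitrary function of the parents' summaries at $a$.
- For a relationship $R(A,B)$,
$$q^P_R(a,b)=\Phi(u(a),w(b)).\tag{1}$$
The **aggregate** $u(a)\in[0,1]^r$ is an arbitrary function of the summaries at $a$ of the parents at $A$, and $w(b)\in[0,1]^r$ is defined likewise. The **link** $\Phi$ has partial derivatives up to order $2r$ bounded by $K$.

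Tables are generated in topological order, and the atoms of a table are independent given the earlier tables. Rules may depend on $n$.

Fix a linear order on the attributes of each population. A model is **admissible** if its graph has a topological order that respects these orders. This says nothing about where relationships belong. It is no restriction if each population has one attribute, which may be a merged entity table.

The letters $c,C$ denote positive constants that depend only on the schema and on $r,K,\epsilon$. They may change from line to line, and we assume throughout that $n\geq C$.

**Examples.** Mode, maximum and threshold aggregates feeding a conditional probability table have the form (1): code the aggregate values as corners of the cube and interpolate multilinearly. So do smooth functions of proportions, and noisy-or with probabilities kept away from 0 and 1. If all parents of a relationship are at one of its two populations, then every rule has the form (1) with $r=d_R$.

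## 4 Template Model Comparison

Two models can be evaluated on the same database even when their graphs conflict. Their **discrepancy** on $\mathcal D$ is
$$L_X(P,Q)=\sum_{e}|q^P_X(e)-q^Q_X(e)|^2,\qquad L(P,Q)=\sum_X L_X(P,Q),$$
where $e$ ranges over the atoms of $X$ and $|\cdot|$ is the Euclidean norm.

**The Score.** Let $\mathcal M$ be a class of admissible models. For a graph $G'$ with $|G'|$ edges, define
$$S(G',\mathcal D)=\sup\{\log Q(\mathcal D): Q\in\mathcal M\text{ has graph }G'\}-\lambda|G'|.\tag{2}$$
If rules are chosen separately for each functor, this score is decomposable. Each atom of a child contributes once, however many parent atoms it has, so no rescaling of counts is needed.

The class has **complexity** $h$ if it has a subset $\mathcal M_0$ of size at most $e^h$ with the following property. Every $Q\in\mathcal M$ has a representative in $\mathcal M_0$ with the same graph, whose conditional probabilities are within $n^{-2}$ of those of $Q$ on every database.

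We call a class **regularly parametrized** if it is described by

- polynomially many discrete choices, such as the type of aggregate or an integer threshold, and
- a bounded number of bounded real parameters, on which the probabilities depend with Lipschitz constants polynomial in $n$.

Such a class has $h=O(\log n)$, so the penalty below can be of the same order as that of BIC.

**Edge Strength.** An edge cannot be learned if the child's rule can be imitated without it. The next definition measures the cost of imitation. It involves one functor at a time and does not refer to reversed edges.

**Definition 1.** *Let $P$ have graph $G$. The **strength** of an edge $Y\to X$ on $\mathcal D$ is the infimum of $L_X(P,Q)$ over those $Q\in\mathcal M$ in which the parents of $X$ include neither $Y$ nor any $G$-descendant of $X$.*

In a two-node model whose class contains the constant rules, the strength is the number of child atoms times the empirical variance of their probabilities. Table 1 gives examples.

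| Edge | Rule | Order of strength | Visible in limiting frequencies |
|---|---|---|---|
| $f(A)\to R(A,B)$ | fixed probability table | $n^2$ | yes |
| $R(A,B)\to f(A)$ | noisy majority | $n$ | no |
| $R(A,B)\to R'(A,B')$ | linear in the mean | $n$ | no |
| $R(A,B)\to f(A)$ | linear in the mean | $1$ | no |

Table 1: Edge strengths when the parent table consists of independent fair bits. The last model has bounded Kullback–Leibler divergence from a model without the edge, so no method detects that edge consistently.

## 5 Theoretical Consistency Analysis

**Theorem 1.** *Let $P$ and $Q$ be admissible models, and let $\log n\le t\le cn$. There are sets of databases $E_P,E_Q$ with $P(E_P)\ge 1-e^{-t}$ and $Q(E_Q)\ge 1-e^{-t}$ such that*
$$L(P,Q)\le C\sqrt{nt}\qquad\text{on }E_P\cap E_Q.$$

The constants do not depend on the aggregate functions. Nothing similar holds for a single table with unknown order. There, reversing an edge between two dependent attributes leaves the distribution unchanged, while the discrepancy has order $n$.

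The reason for the difference is as follows. Reversing an edge moves log-likelihood from one node to another. A relationship cannot take part in this trade. Its $n^2$ cells fix the cell probabilities roughly, these fix the variance of each row count, and the variances fix the log-likelihood of the row counts. The known order then fixes the log-likelihood of each attribute. Once the two models agree node by node, we can replace one rule at a time without losing likelihood, and this forces the rules to agree.

**Theorem 2.** *Let $\mathcal M$ have complexity $h$, and let $2h+4\log n\le\lambda\le cn$. Draw $\mathcal D$ from a model $P\in\mathcal M$ with graph $G$. Let $\hat G$ maximize the score (2), and let $\hat Q\in\mathcal M$ be a model with graph $\hat G$ that attains the supremum to within 1. With probability at least $1-3n^{-2}$, both of the following hold.*

1. *$L(P,\hat Q)\le C\sqrt{n\lambda}$.*
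2. *If every edge of $G$ has strength greater than $C\sqrt{n\lambda}$ on $\mathcal D$, then $\hat G=G$.*

Clause 1 needs no assumption on the edges. For regularly parametrized classes, the threshold in Clause 2 is $O(\sqrt{n\log n})$. For edges of strength of order $n$, the class may contain $e^{o(n)}$ essentially different models. This allows nonparametric classes.

**Corollary 1.** *Let the schema consist of $r$ Boolean relationships. Let $\mathcal M$ contain all models in which each rule is a function of the parents' proportions, with values in $[\epsilon,1-\epsilon]$ and with derivatives up to order $2r+1$ bounded by $K$. Suppose that in $P\in\mathcal M$ the derivative of each rule in each of its parents has absolute value at least $1/K$ everywhere. Then for $\lambda=n/\log n$, we have $\hat G=G$ with probability tending to 1.*

If these rules do not depend on $n$, then Hoeffding's inequality and induction along $G$ show that all cell probabilities converge uniformly to constants. The terms are therefore independent in the limiting frequencies. The optimal frequency model is empty, yet every edge of the template and every direction is recovered.

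**Theorem 3.** *In the following statements strengths are computed against all rules, and the bounds on them hold with probability tending to 1.*

1. *There are models $f\to R$ and $R\to f$, whose edges have strength at least $\sqrt n/50$, such that every learner misorients the edge with probability at least $1/3$ under one of them.*
2. *There are models $f\to R\to f'$ and $f'\to R\to f$, with $f,f'$ attributes of one population and all strengths at least $n/(5\log^2 n)$, whose total variation distance tends to 0.*

Thus $\sqrt n$ is the right threshold up to a factor $\sqrt{\log n}$. Without the attribute order, even strong edges that add a population variable may be impossible to orient.

## 6 Conclusion and Future Work

For the templates studied here, one database determines the generating graph above an almost sharp strength threshold. Neither the aggregate functions nor the positions of the relationships in the graph need to be known.

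The results concern the maximizer of the score. We have not analyzed greedy search or the cost of optimizing over rules. The class excludes self-relationships, sparse relationships, functors of higher arity, very unequal populations, and counts that join a relationship with another table. Extending Theorem 1 to these cases, and removing the smoothness of the link, remain open.

## A Proof of Theorem 1

Put $\tau=\sqrt{nt}$, so that $t\le\tau$ and $\sqrt{n\log n}\le\tau$. Fix an admissible topological order for each model. A *conditional* law under $P$ is the law of a table given all earlier tables in the order of $P$.

We define $E_P$ by a bounded number of conditions. Each fails with $P$-probability at most a small constant multiple of $e^{-t}$. The set $E_Q$ is defined by exchanging $P$ and $Q$. Norms $\|\cdot\|$ of arrays are Euclidean.

Let $\phi(z;m,V)$ be the Gaussian density. We use two standard facts.

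- **(F1)** A set of functions on $[0,1]^k$ whose derivatives up to order $s$ are uniformly bounded has an $\eta$-net in the supremum norm of size $\exp(O(\eta^{-k/s}))$ [Kolmogorov and Tikhomirov, 1959]. The net can be taken inside the set.
- **(F2)** If the eigenvalues of $V$ lie in $[cn,Cn]$, then $\sum_{z\in\mathbb Z^d}\phi(z;m,V)=1+O(e^{-cn})$ uniformly in $m$, by Poisson summation.

**Lemma 1.** *Let $T$ be the count vector of $N\in[n,Kn]$ independent variables on $\{0,\dots,d\}$, each giving every value probability at least $\epsilon$. Let $m$ and $V$ be its mean and covariance. The eigenvalues of $V$ lie in $[cn,Cn]$. For $z\in\mathbb Z^d$ with $|z-m|\le cn$, and $y=(z-m)/\sqrt n$,*
$$|\log\Pr(T=z)-\log\phi(z;m,V)|\le C(1+|y|^3)/\sqrt n .$$

*Proof.* Let $\Lambda(s)=\log\mathbb E e^{s\cdot T}$. For $|s|\le1$, the eigenvalues of $V_s=\nabla^2\Lambda(s)$ lie in $[cn,Cn]$, and the third derivatives of $\Lambda$ are $O(n)$. Hence $\nabla\Lambda(s)=z$ for some $s$ with $|s|\le C|y|/\sqrt n$. Taylor expansion gives
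$$s\cdot z-\Lambda(s)=\tfrac12(z-m)^\top V^{-1}(z-m)+O(|y|^3/\sqrt n),\qquad \log\det V_s=\log\det V+O(|s|).$$
We have $\Pr(T=z)=e^{\Lambda(s)-s\cdot z}\Pr_s(T=z)$, where $\Pr_s$ is the exponentially tilted law. Under $\Pr_s$, the characteristic function of each centered summand has modulus at most $e^{-c|\omega|^2}$ on $[-\pi,\pi]^d$. It differs from that of the matching Gaussian by $O(|\omega|^3)$. Telescoping the product, the characteristic function of $T-z$ differs from $e^{-\omega^\top V_s\omega/2}$ by at most $Cn|\omega|^3e^{-cn|\omega|^2}$. Fourier inversion gives $\Pr_s(T=z)=\det(2\pi V_s)^{-1/2}(1+O(n^{-1/2}))$. ∎

**Step 1: A crude bound.** Fix a relationship $R(A,B)$ and write $\Gamma=q^P_R-q^Q_R$. Let $\xi^P(e)$ be the indicator vector of the value $R(e)$ minus $q^P_R(e)$. Under $P$, these residuals are conditionally independent, centered and bounded.

The array $\Gamma$ is a function of the profiles, so it lies in a fixed set of at most $e^{Cn\log n}$ arrays. By Hoeffding's inequality, we may require on $E_P$ that $|\langle g,\xi^P\rangle|\le C\|g\|\sqrt{n\log n}$ for every $g$ in this set. Since $\Gamma=\xi^Q-\xi^P$, taking $g=\Gamma$ gives
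$$\|\Gamma\|\le C\sqrt{n\log n}\le C\tau\qquad\text{on }E_P\cap E_Q.\tag{3}$$

**Step 2: The likelihood of row counts is the same in both models.** Fix a population $A$ for Steps 2–4. For a functor $X$ at $A$, the summaries $Z_X(a)$ are conditionally independent under $P$. Let $\mu^P_{X,a}$ be their conditional mass functions, and put
$$\ell^P_X=\sum_{a\in A}\log\mu^P_{X,a}(Z_X(a)),\qquad \Delta_X=\ell^P_X-\ell^Q_X .$$

For a relationship $R(A,B)$, let $m^P_a$ and $V^P_a$ be the conditional mean and covariance of $Z_R(a)$. The vectors $y_a=(Z_R(a)-m^P_a)/\sqrt n$ are conditionally independent and sub-Gaussian with bounded parameter. Thus $W_a=n\,y_a^\top(V^P_a)^{-1}y_a$ is sub-exponential, with conditional mean $d_R$. By Hoeffding's and Bernstein's inequal\-ities, we may require on $E_P$ that
$$\max_a|y_a|\le C\sqrt t,\qquad \Big|\sum_a(W_a-d_R)\Big|\le C\tau .$$
Then $\sum_a|y_a|^2\le Cn$ and $\sum_a|y_a|^3\le Cn\sqrt t$. Because $t\le cn$, Lemma 1 applies to every row, and
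$$\ell^P_R=\sum_a\log\phi(Z_R(a);m^P_a,V^P_a)+O(\tau)=-\tfrac12\sum_a\big[d_R+\log\det(2\pi V^P_a)\big]+O(\tau).\tag{4}$$
The covariance of a cell is a Lipschitz function of its probabilities. By Cauchy–Schwarz,
$$\sum_a|\log\det V^P_a-\log\det V^Q_a|\le\frac Cn\sum_{a,b}|\Gamma(a,b)|\le C\|\Gamma\|.$$
Together with (3) and (4), this yields
$$|\Delta_R|\le C\tau\qquad\text{on }E_P\cap E_Q\text{, for every relationship }R\text{ at }A.\tag{5}$$

**Step 3: Reduction to distributions on profiles.** The law of a row count depends on the other population through all the values $w(b)$. We compress this dependence. By (1), $(m^P_a,V^P_a)=N_B\Psi(u(a))$, where
$$\Psi(u)=\frac1{N_B}\sum_b\big(\Phi(u,w(b)),\ \Sigma(\Phi(u,w(b)))\big),\qquad\Sigma(q)=\operatorname{diag}(q)-qq^\top .$$
Every possible $\Psi$ has bounded derivatives up to order $2r$. By (F1), these functions have a $1/n$-net of size $e^{C\sqrt n}$. A **guess** selects one net element $\hat\Psi$ for each relationship at $A$ and each of the two models. There are at most $e^{C\sqrt n}$ guesses.

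Given a guess, define kernels $\nu^P_X(z)$ on profiles $z$, with counts ranging over all integer vectors. Extend the rules arbitrarily to impossible counts.

- For an attribute, $\nu^P_X(z)$ is the probability of $z_X$ under its rule.
- For a relationship, $\nu^P_X(z)$ is $\phi(z_X;\hat m^P_X(z),\hat V^P_X(z))$, normalized to sum to 1 over $z_X$. Here $(\hat m^P_X(z),\hat V^P_X(z))=N_B\hat\Psi(u(z))$.

Each $\nu^P_X$ is a distribution for $z_X$ given the coordinates of the $P$-parents of $X$ at $A$.

Call a guess *correct* if it is within $1/n$ of the realized functions. A correct guess changes each mean and covariance by $O(1)$. By (F2), this changes the log-density of row $a$ by $O((1+|y_a|^2)/\sqrt n)$. By (4), a correct guess therefore satisfies
$$\Big|\sum_a\log\nu^P_X(Z(a))-\ell^P_X\Big|\le C\tau\qquad\text{on }E_P.\tag{6}$$

Next, every fixed probability mass function $\rho$ on profiles satisfies
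$$\mathbb E_P\exp\Big(\sum_a\log\rho(Z(a))-\sum_{X\text{ at }A}\ell^P_X\Big)\le1.\tag{7}$$
To see this, list the functors at $A$ as $X_1,\dots,X_k$ in the order of $P$. Let $\rho_j$ be the marginal of $\rho$ on the first $j$ coordinates, and let
$$M_j=\prod_a\frac{\rho_j(Z_{X_1}(a),\dots,Z_{X_j}(a))}{\prod_{i\le j}\mu^P_{X_i,a}(Z_{X_i}(a))}.$$
Condition on all tables before $X_j$, whether or not they are at $A$. The summaries of $X_j$ are then independent, and summing over them shows that the conditional mean of $M_j$ is at most $M_{j-1}$. Since $M_0=1$, this proves (7).

Step 4 uses a bounded number of distributions $\rho$ for each guess. By (7), Markov's inequality and a union bound over guesses, we may require on $E_P$ that all of them satisfy
$$\sum_a\log\rho(Z(a))\le\sum_{X\text{ at }A}\ell^P_X+C\tau.\tag{8}$$

**Step 4: Replacing one rule at a time.** Work on $E_P\cap E_Q$ with a correct guess. Let $I$ be an initial segment of the functors at $A$ in the order of $Q$, and set
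$$\rho=\prod_{X\in I}\nu^Q_X\prod_{X\notin I}\nu^P_X .$$
This is a probability distribution: generate $I$ in the order of $Q$, then the rest in the order of $P$. From (6) and (8) we get $\sum_{X\in I}\Delta_X\ge-C\tau$. Symmetrically, $\sum_{X\in I'}\Delta_X\le C\tau$ for every initial segment $I'$ in the order of $P$.

Let $f_1,f_2,\dots$ be the attributes of $A$ in their given order. Take $I$ and $I'$ to end at $f_i$. By admissibility, each consists of $f_1,\dots,f_i$ and some relationships. By (5), $|\Delta_{f_1}+\dots+\Delta_{f_i}|\le C\tau$ for all $i$. Hence
$$|\Delta_X|\le C\tau\qquad\text{for every functor }X\text{ at }A.\tag{9}$$

Now fix $X$, and let $I$ consist of the functors at $A$ that precede $X$ in the order of $Q$. Define
$$H_X(z)=\sum_{z_X}\sqrt{\nu^P_X(z)\nu^Q_X(z)},\qquad
\rho=\frac{\sqrt{\nu^P_X\nu^Q_X}}{H_X}\prod_{Y\in I}\nu^Q_Y\prod_{Y\notin I\cup\{X\}}\nu^P_Y .$$
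Again generate $I$ first and the rest in the order of $P$. The parents of $X$ in both models then precede $X$, so $\rho$ is a probability distribution. Substituting (6) and (9) into (8) gives
$$\sum_a-\log H_X(Z(a))\le C\tau .$$

For an attribute $f$, we have $-\log H_f\ge1-H_f\ge|q^P_f-q^Q_f|^2/8$. Therefore
$$L_f(P,Q)\le C\tau.\tag{10}$$

For a relationship $R$, recall that the geometric mean of two Gaussian densities is a Gaussian density times a factor of at most
$$\exp\big(-\tfrac14(m_1-m_2)^\top(V_1+V_2)^{-1}(m_1-m_2)\big).$$
All covariances involved have order $n$. By (F2), $-\log H_R\ge c|\hat m^P_R-\hat m^Q_R|^2/n-O(e^{-cn})$. The guessed means are within $O(1)$ of the true means, and $m^P_a-m^Q_a=\sum_b\Gamma(a,b)$. Thus $\sum_a|\sum_b\Gamma(a,b)|^2\le Cn\tau$.

The same argument at $B$ bounds the column sums. Let $\Pi$ be the orthogonal projection onto arrays of the form $\alpha(a)+\beta(b)$. Then
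$$\|\Pi\Gamma\|^2\le\frac1{N_B}\sum_a\Big|\sum_b\Gamma(a,b)\Big|^2+\frac1{N_A}\sum_b\Big|\sum_a\Gamma(a,b)\Big|^2\le C\tau.\tag{11}$$

**Step 5: The remaining part of a relationship.** Fix $R(A,B)$. For $x=1,\dots,d_R$, let $\theta_{ab}(x)$ be the log-odds of value $x$ against value $0$ in cell $(a,b)$ under $P$, minus the same log-odds under $Q$. We show that
$$\|\theta-\Pi\theta\|^2\le Ct\qquad\text{on }E_P\cap E_Q.\tag{12}$$

A **block** $J$ is a choice of six rows and six columns. Its **fiber** is the set of $6\times6$ arrays with the same row and column count vectors as the observed array $R_J$. Let $\pi^P_J$ be the product of the cell distributions $q^P_R$, conditioned on the fiber. It gives each array in the fiber probability at least $\epsilon^{36}$. Put $H_J=\sum\sqrt{\pi^P_J\pi^Q_J}$, summed over the fiber.

A **tiling** splits the rows and the columns into groups of six, discarding at most five of each. Fix a tiling. Condition on all other tables, the discarded cells, and the fibers of its blocks. The rules of other functors see $R$ only through its row and column counts, which are now fixed. So under $P$ the blocks are independent with laws $\pi^P_J$, and the laws $\pi_J^Q$ are fixed as well. Consequently
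$$M=\prod_J\frac1{H_J}\sqrt{\frac{\pi^Q_J(R_J)}{\pi^P_J(R_J)}}$$
has $\mathbb E_PM=1$. By Jensen's inequality, the exponential of the average of $\log M$ over all tilings has mean at most 1. We may therefore require on $E_P$ that this average is at most $Ct$.

When we add the corresponding bound on $E_Q$, the likelihood ratios cancel. A tiling has at least $cn^2$ blocks, so
$$\operatorname*{avg}_J\,(1-H_J)\le\operatorname*{avg}_J\,(-\log H_J)\le Ct/n^2.\tag{13}$$

We impose two more conditions on $E_P$. Both follow from Hoeffding's inequality and a union bound, since $t\le cn$.

- Every row and column contains each value at least $\epsilon n/2$ times.
- Every submatrix with at least $\epsilon n/2$ rows and columns contains each value in at least a fraction $\epsilon/2$ of its cells.

Suppose that cell $(a,b)$ has value $v$, and let $v'$ be any value. By these conditions, at least a constant fraction of the pairs $(a^*,b^*)$ satisfy
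$$R(a^*,b)=R(a,b^*)=v',\qquad R(a^*,b^*)=v.$$
Exchanging $v$ and $v'$ in these four cells sets $(a,b)$ to $v'$ and preserves all counts.

Now fix $a\ne a'$, $b\ne b'$ and $x\geq 1$. Complete this rectangle to a block with four random rows and four random columns, assigning one new row and one new column to each corner. With probability at least $c$, four exchanges on disjoint sets of cells turn the rectangle into $\left(\begin{smallmatrix}x&0\\0&x\end{smallmatrix}\right)$. The fiber then contains the resulting array $U$, and also the array $U'$ obtained by changing this pattern to $\left(\begin{smallmatrix}0&x\\x&0\end{smallmatrix}\right)$. We have
$$\log\frac{\pi^P_J(U)\,\pi^Q_J(U')}{\pi^Q_J(U)\,\pi^P_J(U')}=\theta_{ab}(x)-\theta_{ab'}(x)-\theta_{a'b}(x)+\theta_{a'b'}(x)=:\square .$$
All four probabilities are bounded below, so $\square^2\le C(1-H_J)$.

Averaging over rectangles and completions, (13) gives $\operatorname{avg}\square^2\le Ct/n^2$. Degenerate rectangles have $\square=0$, and the average of $\square^2$ over all $a,a',b,b'$ equals $4\|\theta(x)-\Pi\theta(x)\|^2/(N_AN_B)$. This proves (12).

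**Step 6: Conclusion.** In each cell $|\theta|\le C|\Gamma|$. Moreover $\theta\cdot\Gamma$ is the sum of the two Kullback–Leibler divergences between the cell distributions, so it is at least $c|\Gamma|^2$. Hence
$$c\|\Gamma\|^2\le\langle\theta-\Pi\theta,\Gamma\rangle+\langle\theta,\Pi\Gamma\rangle\le C\|\Gamma\|\big(\|\theta-\Pi\theta\|+\|\Pi\Gamma\|\big).$$
By (11) and (12), $L_R(P,Q)=\|\Gamma\|^2\le C\tau$. With (10), this proves Theorem 1. ∎

## B Proofs of Theorem 2 and Corollary 1

**Theorem 2.** There are $O(n^2)$ atoms, so replacing a model by its representative changes its log-likelihood by $O(1)$. It changes $\sqrt{L(P,\cdot)}$ by $O(1/n)$. Let $Q_0\in\mathcal M_0$ represent $\hat Q$. By the choice of $\hat Q$,
$$\log Q_0(\mathcal D)\ge\log P(\mathcal D)+\lambda(|\hat G|-|G|)-C.\tag{14}$$

By Markov's inequality, except with probability $e^{h-\lambda/2}\le n^{-2}$, no $Q\in\mathcal M_0$ has $Q(\mathcal D)\ge e^{\lambda/2}P(\mathcal D)$. In that case (14) gives $|\hat G|\le|G|$.

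Let $k=|G|+1$. By (14), $Q_0(\mathcal D)\ge e^{-k\lambda}P(\mathcal D)$. For a fixed $Q\in\mathcal M_0$, Theorem 1 with $t=(k+1)\lambda$ gives
$$P\big\{L(P,Q)>C\sqrt{nt},\ Q(\mathcal D)\ge e^{-k\lambda}P(\mathcal D)\big\}\le P(E_P^c)+e^{k\lambda}Q(E_Q^c)\le2e^{-\lambda}.$$
A union bound over $\mathcal M_0$ proves Clause 1, with failure probability at most $2n^{-2}$.

For Clause 2, go through the functors in reverse topological order of $G$. Suppose that every functor after $X$ keeps all its $G$-parents in $\hat G$. Then every $G$-descendant of $X$ is a $\hat G$-descendant of $X$, and so is not a $\hat G$-parent of $X$. If a $G$-parent $Y$ of $X$ were missing in $\hat G$, then $L_X(P,\hat Q)$ would be at least the strength of $Y\to X$. This contradicts Clause 1. Hence $G\subseteq\hat G$, and $|\hat G|\le|G|$ gives equality. ∎

**Corollary 1.** By (F1), $h=O(n^{2r/(2r+1)})=o(\lambda)$. Put $t=\lambda$, so that $\tau=\sqrt{n\lambda}=o(n)$. It suffices to show that every edge has strength at least $cn$ with probability tending to 1.

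Fix an edge $Y\to X$ with shared population $A$, a model $Q\in\mathcal M_0$ that lacks this edge, and a guess. Let $\nu$ be the product of the kernels $\nu^P$ over the functors at $A$, and let
$$F(z)=\min\{1,\ |\hat m^P_X(z)-\hat m^Q_X(z)|^2/n\}.$$

We claim that $\mathbb E_\nu F\ge c$. With $\nu$-probability at least $1/2$, all coordinates of $z$ lie within $C\sqrt n$ of their conditional means. For such $z$, let $z'$ result from adding $\lceil\sqrt n\rceil$ to $z_Y$. Both profiles consist of possible counts.

The shift changes each child's mean and variance by $O(\sqrt n)$, so $\nu(z')\ge c\,\nu(z)$. The derivative of the rule for $X$ in $Y$ has constant sign, so $\hat m^P_X$ changes by at least $c\sqrt n$. Meanwhile $\hat m^Q_X$ does not change. Thus $F(z)+F(z')\ge c$. The map $z\mapsto z'$ is injective, so summing over $z$ proves the claim.

Apply (7) to $\rho=\nu e^{-F}/\mathbb E_\nu e^{-F}$, with a union bound over $Q$ and over guesses. Since $h\le\tau$, with probability tending to 1 all these distributions satisfy (8). For a correct guess, (6) and the inequality $e^{-F}\le1-F/2$ then give
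$$\sum_aF(Z(a))\ge-N_A\log\mathbb E_\nu e^{-F}-C\tau\ge cn-C\tau .$$
By Cauchy–Schwarz in each row, $L_X(P,Q)\ge c\sum_aF(Z(a))-C\ge cn$. Passing to representatives extends this bound to every $Q\in\mathcal M$ that lacks the edge. ∎

## C Proof of Theorem 3

Take $N_A=N_B=n$ and $\epsilon=1/4$, and code all values as $\pm1$. In each model below the individuals of $A$ are independent, so we describe one row. Let $z=n^{-1/2}\sum_bR(a,b)$, and let $[y]$ denote $y$ clipped to $[-1/2,1/2]$.

**Clause 1.** Put $\delta^2=1/(10\sqrt n)$.

- Under $Q$, the attribute $f$ is uniform, and given $f$ the cells have mean $\delta f/\sqrt n$.
- Under $P$, the cells are uniform, and given the cells $f$ has mean $[\delta z]$.

In either model, a rule that omits the edge is constant. By the law of large numbers, each strength is $(1+o(1))n\delta^2/4$ in probability, which exceeds $\sqrt n/50$.

Relative to the uniform distribution, the two row densities are
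$$g_Q=\prod_b\big(1+\delta fR(a,b)/\sqrt n\big),\qquad g_P=1+f[\delta z]\ge\tfrac12 .$$
Under the uniform distribution, orthogonality gives
$$\mathbb E(g_Q-1-\delta fz)^2=(1+\delta^2/n)^n-1-\delta^2\le\delta^4 .$$
Since $|y-[y]|\le y^2$, we also have $\mathbb E(\delta z-[\delta z])^2\le3\delta^4$. The $\chi^2$ divergence per row is therefore at most $2\,\mathbb E(g_Q-g_P)^2\le16\delta^4$. So $\mathrm{KL}(Q\|P)\le16n\delta^4=0.16$. By Pinsker's inequality, the total variation distance is less than $1/3$. The two error probabilities of any learner sum to more than $2/3$.

**Clause 2.** Put $\delta=1/\log n$, and generate $f$ and $R$ as under $Q$ above. The posterior mean of $f$ given the row is $\tanh(\gamma z)$, where
$$\gamma=\sqrt n\,\operatorname{artanh}(\delta/\sqrt n)=(1+o(1))\delta .$$
Given the row, generate $f'$ with mean $[\tanh(\gamma z)]$. The second model exchanges $f$ and $f'$.

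Without clipping, $f$ and $f'$ would be conditionally i.i.d. given the row, and the two models would coincide. Clipping requires $|z|\ge c\log n$. By Hoeffding's inequality, this happens in some row with probability at most $2ne^{-c\log^2n}$. Hence the total variation distance tends to 0.

A rule for $R$ that omits $f$ and the descendant $f'$ is constant. A rule for $f'$ that omits $R$ depends only on $f$, and given $f$ the variance of $z$ tends to 1. By the law of large numbers, both strengths are $(1+o(1))n\delta^2/4$ in probability, which exceeds $n/(5\log^2n)$. ∎

## References

[Arbour *et al.*, 2016] D. Arbour, K. Marazopoulou, and D. Jensen. Inferring causal direction from relational data. In *UAI*, 2016.

[Barron and Cover, 1991] A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4), 1991.

[Chen *et al.*, 2019] W. Chen, M. Drton, and Y. S. Wang. On causal discovery with an equal variance assumption. *Biometrika*, 106(4), 2019.

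[Chickering and Meek, 2002] D. M. Chickering and C. Meek. Finding optimal Bayesian networks. In *UAI*, 2002.

[Dagan *et al.*, 2021] Y. Dagan, C. Daskalakis, N. Dikkala, and A. V. Kandiros. Learning Ising models from one or multiple samples. In *STOC*, 2021.

[Diaconis and Sturmfels, 1998] P. Diaconis and B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. *Annals of Statistics*, 26(1), 1998.

[Friedman *et al.*, 1999] N. Friedman, L. Getoor, D. Koller, and A. Pfeffer. Learning probabilistic relational models. In *IJCAI*, 1999.

[Gao and Aragam, 2021] M. Gao and B. Aragam. Efficient Bayesian network structure learning via local Markov boundary search. In *NeurIPS*, 2021.

[Guo *et al.*, 2023] S. Guo, V. Tóth, B. Schölkopf, and F. Huszár. Causal de Finetti: On the identification of invariant causal structure in exchangeable data. In *NeurIPS*, 2023.

[Jaeger, 1997] M. Jaeger. Relational Bayesian networks. In *UAI*, 1997.

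[Kolmogorov and Tikhomirov, 1959] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2), 1959.

[Lee and Honavar, 2016] S. Lee and V. Honavar. A characterization of Markov equivalence classes of relational causal models under path semantics. In *UAI*, 2016.

[Maier *et al.*, 2013] M. Maier, K. Marazopoulou, D. Arbour, and D. Jensen. A sound and complete algorithm for learning causal models from relational data. In *UAI*, 2013.

[Mukherjee *et al.*, 2026] S. Mukherjee, A. Sen, and Q. Wu. Joint parameters estimation in cubic tensor model. arXiv:2607.29619, 2026.

[Park and Raskutti, 2018] G. Park and G. Raskutti. Learning quadratic variance function (QVF) DAG models via overdispersion scoring (ODS). *Journal of Machine Learning Research*, 18, 2018.

[Peters and Bühlmann, 2014] J. Peters and P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 101(1), 2014.

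[Schulte and Gholami, 2017] O. Schulte and S. Gholami. Locally consistent Bayesian network scores for multi-relational data. In *IJCAI*, 2017.

[Weitkämper, 2022] F. Weitkämper. Probabilities of the third type: Statistical relational learning and reasoning with relative frequencies. arXiv:2202.10367, 2022.

[Xiang and Neville, 2011] R. Xiang and J. Neville. Relational learning with one network: An asymptotic analysis. In *AISTATS*, 2011.
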